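# On the Limits of Early Termination for Age of Information in Tree-Based Random Access: A Threshold Near Load ln 4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Munari and Stefanović showed that a deadline on collision resolution can lower the age of information (AoI) of the gated Capetanakis tree algorithm, and found that heavier traffic favors shorter deadlines. We ask whether this trend continues. For $U\to\infty$ users with a fixed aggregate generation rate $\lambda$, we prove that it reverses at a threshold $\lambda_2$ lying within $10^{-5}$ of $\ln 4$. For $4/3\le\lambda<\lambda_2$, the age-optimal deadline is one slot. For every $\lambda>\lambda_2$, it is $\Theta(\sqrt{U\log U})$ slots, and the minimum AoI is $c_-U+\Theta(\sqrt{U\log U})$, where $c_-\approx2.8854$ does not depend on $\lambda$. We also bound what finite-state termination rules driven by the feedback can gain over fixed deadlines. Along a geometric sequence of loads, the best gain in the limiting normalized AoI has order exactly $\lambda^{-\log_43}$.

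## I. Introduction

Age of information measures how old a monitor's most recent information about a source is. When many sporadic sources share a collision channel, it depends on how collisions are handled. The tree algorithm of Capetanakis, Tsybakov and Mikhailov (CTM) [2], [3] resolves every collision by recursive splitting. With gated access its throughput is $(\ln2)/2$, up to a minute oscillation [4], [5].

Less is known about its age. For slotted ALOHA, the average AoI is essentially the population size divided by the throughput [6], and age-dependent thinning of the traffic can reduce it [7]. Tree algorithms with generate-at-will traffic were studied in [8], and bounded contention periods for frameless ALOHA in [9].

The closest work is that of Munari and Stefanović [1]. They introduced CTM with early termination (CTM-ET), which drops the packets still unresolved at a deadline. They derived an approximate Markovian expression for its AoI and optimized the deadline numerically for $100$ users. Their conclusion is that harsher traffic calls for more aggressive termination. The heaviest aggregate rate they discuss is $0.8$ packets per slot.

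This raises a question: *does the best deadline keep shrinking as traffic grows?* We answer it for large populations at a fixed aggregate rate $\lambda$, without the approximations of [1].

- For $\lambda\ge4/3$ there are only two candidates: one slot, which is slotted ALOHA, and a deadline that diverges with the population. The optimum jumps from the first to the second at $\lambda_2\approx\ln4$. Beyond the jump it has order $\sqrt{U\log U}$, and for almost every such $\lambda$ we locate it within a factor $\sqrt2$ (Theorem 1).
- If termination may depend on the feedback through a finite-state rule, a further gain is possible. We give upper and lower bounds for large $\lambda$, which match at order $\lambda^{-\log_43}$ along a geometric sequence of loads (Theorem 2).

Both results come from valuing the work that termination abandons. A large unvisited subtree is worth about one slot, because a collision has already been spent to isolate it. A nearly empty one is worth about minus one slot. At a fixed deadline in heavy traffic the first kind dominates, whereas a feedback-driven rule can wait until the second kind does.

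## II. System Model

We use the model of [1]. Each of $U$ users generates a packet in each slot with probability $\rho=\lambda/U$ and stores only the latest one. Time is divided into contention resolution intervals (CRIs). After a CRI of $\ell$ slots, each user contends in the next CRI independently with probability
$$\gamma_\ell=1-(1-\rho)^\ell .$$

Give each contender an infinite sequence of fair bits. A *node* is a binary word, and it contains the contenders whose sequences start with that word. Plain CTM visits nodes depth first, starting at the root and taking the left child (bit $0$) first. Each visit takes one slot, whose outcome (idle, success or collision) is broadcast. The children of a node are visited exactly when it collides. A node is *pending* if its parent has collided and it has not yet been visited.

Let $T$ be the duration of a plain CRI and $N_t$ the number of successes by time $t$. With $n\ge1$ contenders we have $T\ge2n-1$, with equality exactly when no slot is idle.

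With *deadline* $L$, the CRI ends after $\min(T,L)$ slots and unresolved packets are dropped. Plain CTM is the case $L=\infty$. The AoI of a user is the time since the generation of its latest delivered packet, and $\Delta(U,L)$ denotes its time average. As in [1], after a CRI of length $\ell$, a contending packet has age $i\in\{1,\dots,\ell\}$ with probability $\rho(1-\rho)^{i-1}/\gamma_\ell$. The mean $\bar X_\ell$ of this law increases with $\ell$ and satisfies
$$(1-\rho\ell)\frac{\ell+1}2\le\bar X_\ell\le\frac{\ell+1}2. \tag{1}$$

More generally, a *finite-state rule* ends each CRI at a bounded stopping time $\tau$ of the feedback, with $1\le\tau\le T$. The stopping time is selected by a state from a finite set. The state is updated after each CRI from that CRI's feedback, and it records the CRI's length. We require a single recurrent class for large $U$, and the rule does not depend on $U$. Every fixed finite deadline is such a rule.

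*Notation:* We write $r(y)=(1+y)e^{-y}$ and $q(y)=1-r(y)$, so $q(y)$ is the probability that a Poisson variable of mean $y$ is at least $2$. Positive constants $C,\kappa$ may change from line to line. They may depend on $\lambda$, except in Section V-B. "With high probability" means with probability tending to one.

## III. Preliminaries

### A. A CRI with Poisson load

A CRI has *load* $x$ if its number $n$ of contenders is Poisson with mean $x$. A node at depth $j$ then has load $x2^{-j}$, and disjoint nodes are independent. Let $\mu(x)=\mathbb E[T]$ and define
$$c(x)=\frac2x\sum_{j\in\mathbb Z}2^jq(x2^{-j}),\qquad h(x)=1-\sum_{j\ge1}2^{1-j}r(2^jx).$$
Put $c_-=\min c$ and $c_+=\max c$. The first lemma collects essentially classical facts; see [4], [5].

**Lemma 1.**

(a) We have $\mu(x)=c(x)x-h(x)$. The function $c$ is smooth, $c(2x)=c(x)$, $c_-\le2/\ln2$, and $|c(x)-2/\ln2|<4\cdot10^{-6}$.

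(b) The function $h$ increases from $-1$ to $1$, is concave on $[1/2,\infty)$, and satisfies $1-h(y)\le r(2y)+r(4y)$.

(c) At load $x\ge1$, $\operatorname{Var}T=O(x)$.

(d) With exactly $n\to\infty$ contenders, $\max_{t\le T}|c(n)N_t-t|/n\to0$ in probability.

*Proof.* The duration $T$ is one plus twice the number of nodes with at least two users. Hence
$$\mu(x)=1+2\sum_{j\ge0}2^jq(x2^{-j}), \tag{2}$$
which gives the identity in (a). As a periodic function of $\log_2x$, $c$ has Fourier coefficients
$$\frac2{\ln2}\cdot\frac{\Gamma(1-i\omega_k)}{1+i\omega_k},\qquad\omega_k=\frac{2\pi k}{\ln2}.$$
The rest of (a) follows from $|\Gamma(1+i\omega)|^2=\pi\omega/\sinh\pi\omega$. Part (b) holds because $r$ decreases and is convex on $[1,\infty)$.

The number of collisions among the nodes of load $y$ has variance $xq(y)r(y)/y$. Summing standard deviations over the depths gives (c).

Adding a contender cannot decrease $T$. Comparison with loads $(1\pm\eta)n$, for small $\eta$, therefore gives $T=c(n)n+o(n)$ in probability. Apply this to the $2^j$ subtrees at a fixed depth $j$, use the monotonicity of $N_t$, and let $j\to\infty$. This proves (d). ∎

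### B. The value of the pending nodes

Fix a load $x$ and write $c=c(x)$, which is the same for all nodes of the tree. Let $\mathcal F_t$ be the feedback of the first $t$ slots. For $t\le T$ define
$$Q_t=\mathbb E[n-N_t\mid\mathcal F_t],\qquad V_t=\mathbb E[c(n-N_t)-(T-t)\mid\mathcal F_t].$$
Thus $V_t$ is the value of the remaining work when a delivery is priced at $c$ slots. Both quantities vanish at $T$, and we set them to zero afterwards. By the tower property, every stopping time $\tau\le T$ satisfies
$$c\,\mathbb E[N_\tau]-\mathbb E[\tau]=h(x)-\mathbb E[V_\tau],\qquad\mathbb E[N_\tau]=x-\mathbb E[Q_\tau]. \tag{3}$$

Call a pending node *fresh* if its left sibling has collided. The root is fresh at time $0$. The remaining pending nodes, if any, form the *head*, which is of one of two kinds:

- A *pair* consists of the children of the node that has just collided. Together they hold at least two users. The load of the pair is that of the parent.
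- A *single* is a right child whose sibling has just been a success or idle. It holds at least one or at least two users, respectively.

Given $\mathcal F_t$, the fresh nodes have independent, unconditioned Poisson contents. The head is independent of them and is conditioned only as just stated. The reason, which is Gallager's observation [10], is that a collision in a left child already explains the collision of its parent.

**Lemma 2.** The value $V_t$ is the sum of $h(y)$ over the loads $y$ of the fresh nodes, plus a contribution from the head. This contribution is at least $3/4$ for a single, at least $7/4$ for a pair, and at most an absolute constant. A head of load $y$ contributes at most $\nu(y)=y(1-e^{-y})/q(y)$ to $Q_t$. The function $\nu$ increases, and $\nu(y)/y$ decreases.

*Proof.* Fresh nodes are covered by Lemma 1(a). At load $y$, let
$$h_2(y)=\mathbb E[cn-T\mid n\ge2]=\frac{h(y)+e^{-y}-(c-1)ye^{-y}}{q(y)}.$$
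A pair contributes $1+h_2(y)$. A single contributes $h_2(y)$ or a mixture of $h_2(y)$ and $c-1$.

For $y\ge10$ the formula gives $h_2(y)>3/4$. For $y<10$ we use Massey's results [4]: $\mathbb E[T\mid n]$ equals $5$ for $n=2$, equals $23/3$ for $n=3$, and is at most $2.887n-1$ for $n\ge4$. So $\mathbb E[cn-T\mid n]$ is at least $0.77$ for $n=2$ and at least $1-0.004n$ for $n\ge3$. Since $\mathbb E[n\mid n\ge3]\le y+3$, again $h_2(y)>3/4$.

Finally, $\nu(y)=\mathbb E[n\mid n\ge2]$ and $y/\nu(y)=\mathsf P(n\ge2\mid n\ge1)$ both increase with $y$. The function $h_2$ is at most $c\,\nu(1)$ for $y\le1$ and at most $2/q(1)$ for $y\ge1$. ∎

Only fresh nodes of small load have negative value. At a deterministic time they are rarely present.

**Lemma 3.** Let $x\ge5/4$, fix $t$, and consider a depth whose load is $y<3/4$. A fresh node of this depth is pending after slot $t$ with probability at most $0.88y$.

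*Proof.* Some smaller depth has load $Y\in[5/4,5/2)$. The function $q(Y)/Y$ is unimodal, so evaluating the endpoints gives $Y/q(Y)\le3.52$.

Let $F_y(s)=\mathsf P(T>s\mid n\ge2)$ at load $y$ for $s\ge0$, and let $F_y(s)=0$ for $s<0$. Since $T$ is monotone in $n$, we have $F_y\le F_Y$. Let $a_s$ be the probability that slot $s$ is a collision at a node of load $Y$. Given such a collision, let $\alpha_i$ be the probability that a left child of load $y$ in its subtree collides $i$ slots later.

The event in the lemma says that slot $t$ belongs to the subtree of a collided left child of load $y$. Its probability is
$$\sum_i\alpha_i\sum_sa_sF_y(t-i-s)\le\sum_i\alpha_i\sum_sa_sF_Y(t-i-s)\le\sum_i\alpha_i .$$
For the last step, note that the inner sum is the probability that slot $t-i$ belongs to the subtree of a collided node of load $Y$. Finally, $q(y)\le y^2/2$ gives
$$\sum_i\alpha_i=\frac Y{2y}\cdot\frac{q(y)}{q(Y)}\le0.88y.\qquad∎$$

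## IV. Average AoI Characterization

No packet survives the CRI in which it contends. We may therefore relabel the contenders by an independent uniform permutation of the users in each CRI, without changing the law of the system. Given all the feedback, a reference user is then the sender of any given success with probability $1/U$, independently across CRIs.

Let $\ell_k$ be the length of CRI $k$, let $N^k_t$ count its successes by time $t$, and put $N^k=N^k_{\ell_k}$. Let $A_k(t)$ be the conditional mean AoI at time $t$ of this CRI, given the feedback, and put $A_k=A_k(0)$. Then, exactly,
$$A_k(t)=t+\Big(1-\frac{N^k_t}U\Big)A_k+\frac{N^k_t}U\bar X_{\ell_{k-1}},\qquad A_{k+1}=A_k(\ell_k). \tag{4}$$
In stationarity this yields
$$\mathbb E\big[N^k(A_k-\bar X_{\ell_{k-1}})\big]=U\,\mathbb E[\ell_k],\qquad\Delta=\frac{\mathbb E\int_0^{\ell_k}A_k(t)\,dt}{\mathbb E[\ell_k]}. \tag{5}$$

### A. Rules that do not depend on the population

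Let $S$ be the stationary throughput of a finite-state rule in the *Poisson model*, where a CRI of length $\ell$ is followed by one of load $\lambda\ell$. For a deadline $L$ we write $S(\lambda,L)$. In particular, $S(\lambda,1)=\lambda e^{-\lambda}$.

**Proposition 1.** For every $\lambda>0$ and every finite-state rule, $\Delta/U\to1/S$ as $U\to\infty$.

*Proof.* Let $a_U(s)=\mathbb E[A_k\mathbf 1\{\text{CRI }k\text{ starts in state }s\}]/U$. In every state the first slot succeeds with probability bounded away from zero. By (5), the vector $a_U$ is bounded.

By (4), $a_U=a_UP_U+O(1/U)$, where the transition matrix $P_U$ converges to that of the Poisson model. Every limit point of $a_U$ is thus a multiple $a\pi$ of the stationary law $\pi$ of that model. The first identity in (5) gives $a=1/S$, and the second gives $\Delta/U\to a$. ∎

The next result rules out all fixed deadlines other than $L=1$ at once.

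**Proposition 2.** If $\lambda\ge4/3$ and $2\le L<\infty$, then $S(\lambda,L)<1/c_-$.

*Proof.* Note that $1/c_->0.3465$. For $L=2$, a CRI of load $x$ delivers on average $\frac x2(e^{-x}+e^{-x/2})\le\frac3{2e}$ packets. The stationary mean length is $1+q(\lambda)/(q(\lambda)+r(2\lambda))>1.6$, so $S<0.345$. From now on let $L\ge3$ and $\tau=\min(T,L)$.

*Step 1: a bound for one CRI.* Let $\phi_t=2/3$ if the head is a pair holding exactly two users. Let $\phi_t=1$ if it is a single holding exactly one user, and $\phi_t=0$ otherwise. We bound the expected increment of $2N_t-t+\phi_t$ for $t<T$.

- If the next node is fresh with load $y$, the increment has mean $-d_0(y)$, where $d_0(y)=1-(2y+y^2/3)e^{-y}\ge1-\frac2e-\frac4{3e^2}>0$.
- If the head is a single, the increment is $0$ when it holds one user, and at most $-1/3$ otherwise.
- If the head is a pair with two users, the mean is $-1+1+\frac16+\frac12-\frac23=0$.
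- If the head is a pair with $n\ge3$ users, the mean is $-\delta_n$, where $\delta_n=1-n(n+5)/(3\cdot2^n)$.

Set $\delta_n=0$ for $n\le2$. The sequence $\delta_n$ is nonnegative and nondecreasing, so its Poisson average
$$d(y)=1-\Big(y+\frac{y^2}{12}\Big)e^{-y/2}-\Big(1-\frac{y^2}{12}\Big)e^{-y}$$
is increasing. If the leftmost node at depth $j$ holds at least two users, its children form the head before slot $j+2$. Retaining only these increments and that of the first slot gives, at every load $x$,
$$2\,\mathbb E[N_\tau]\le\mathbb E[\tau]-D_L(x),\qquad D_L(x)=d_0(x)+\sum_{j=0}^{\min(2,L-2)}d(x2^{-j})>0. \tag{6}$$
The function $D_L$ increases for $x\ge2$.

*Step 2: short CRIs.* Put $m=\lfloor L/2\rfloor$. A CRI shorter than $L$ has length in $\{1,3,\dots,2m-1\}$. Given $n\ge2$, a plain CRI has no idle slot with probability at most $1/2$, since the first two-user node visited must then split evenly. Hence, for $i\ge2$ and load $x$,
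$$\mathsf P(T\le2i-1)\le\epsilon(i,x):=\mathsf P(n<i)+\tfrac12\mathsf P(n=i).$$
Set also $\epsilon(1,x)=r(x)$. These functions decrease in $x$. Comparison with a geometric series and Stirling's formula give
$$\epsilon(i,8i/3)\le\epsilon_i:=\frac{1.1\cdot0.504^i}{\sqrt{2\pi i}}\qquad(i\ge2).$$

After a short CRI of length $2i-1$, the next CRI fails to be longer with probability at most $\epsilon(i,4(2i-1)/3)$. For $i=1$ the complementary probability exceeds $1/2.6$. For $i=2,3,4$ the failure bounds are below $0.165$, $0.070$ and $0.031$. Those for $i\ge5$ sum to at most $e^{4/3}\sum_{i\ge5}\epsilon_i<0.049$.

Thus the lengths increase all the way to $L$ with probability at least $0.7$ from any short length other than $1$, and at least $0.7/2.6$ from length $1$. The reciprocals bound the expected numbers of visits to these lengths before $L$ is reached.

Split time into cycles, each ending with a CRI of length $L$. A cycle has mean duration $L+\beta$, where
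$$\beta\le\epsilon(m,4L/3)\,\frac{2.6+3+5+\dots+(2m-1)}{0.7}=\epsilon(m,4L/3)\,\frac{m^2+1.6}{0.7}. \tag{7}$$
The first CRI of a cycle has load $x=\lambda L$. Let $\bar N$ and $\bar\tau$ be its mean number of deliveries and its mean length. Applying (6) to the other CRIs of the cycle gives
$$S\le\frac{\bar N+\frac12(L+\beta-\bar\tau)}{L+\beta}. \tag{8}$$

*Step 3: $3\le L\le7$.* By (6) and (8), $S\le\frac12-D_L(4L/3)/(2L+2\beta)$. Evaluating (6) and (7) gives the following bounds.

| $L$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| $D_L(4L/3)\ge$ | 1.09 | 1.50 | 1.82 | 2.08 | 2.29 |
| $\beta\le$ | 0.35 | 0.52 | 0.20 | 0.43 | 0.17 |
| $S\le$ | 0.338 | 0.335 | 0.326 | 0.339 | 0.341 |

*Step 4: $L\ge8$.* Now $x\ge32/3$. Put $b=4/x\le3/8$ and $c=c(x)$. We bound $V_L-bQ_L$ from below. There is at most one fresh node per depth, and one of load $y$ contributes $h(y)-by$.

- By Lemma 1(b), depth $1$ contributes at least $-1.001$ and depth $2$ at least $-0.031$.
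- Loads $y\in[3/4,x/8]$ contribute at least $0$. Indeed, $h(3/4)>0.338$ and $h(5/2)>0.959$, so concavity gives $h(y)\ge3y/8$ between these points. For $5/2\le y\le x/8$ we have $by\le1/2<h(y)$.
- For $y<3/4$, the ratio $(\mu(y)-1)/y$ increases by (2), and it is at most $1.11$. Hence $h(y)-by\ge-(1-1.4y)$. Let $y_0$ be the largest node load below $1/1.4$. By Lemma 3, the total expected contribution of these loads is at least
$$-0.88\sum_{j\ge0}y_02^{-j}(1-1.4y_02^{-j})=-0.88\Big(2y_0-\frac{28}{15}y_0^2\Big)\ge-0.472 .$$

For the head, use Lemma 2 with $\nu(y)/y\le1.914$ for $y\ge4/3$ and $\nu(y)/y\le5/4$ for $y\ge8/3$. A single of load at most $x/8$ contributes at least $3/4-0.957=-0.207$. A pair of load at most $x/4$ contributes at least $0$.

After slot $L\ge8$, the only other possible heads are the last quarter of the tree and the pair formed by the last two quarters. In these cases nothing else is pending, and the total is at least $-3/4$. Altogether, $\mathbb E[V_L-bQ_L]\ge-1.72$.

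By (3), $(c-b)\bar N-\bar\tau\le1-4+1.72=-1.28$. Since $b\bar\tau\le4/\lambda\le3$,
$$c\bar N-\bar\tau\le\frac{3-1.28c}{c-b}<-0.24 .$$
On the other hand, (7) and $m\ge4$ give
$$L+\beta-\bar\tau\le\epsilon_m\Big(2m+\frac{m^2+1.6}{0.7}\Big)<0.47,$$
where the middle expression decreases in $m$. Therefore (8) yields
$$(L+\beta)(cS-1)\le-0.24+0.47\,(c/2-1)<0.$$
Hence $S<1/c\le1/c_-$. ∎

### B. Deadlines that grow with the population

For a CRI of load $x$, define the truncation overhead
$$G(x,L)=L-c(x)\,\mathbb E[N_L].$$
It turns out to count the zeros in the binary expansion of the served fraction. Call a number *balanced* if its binary digits have limiting frequency $1/2$.

**Lemma 4.** Let $x\to\infty$, with $f=L/(c(x)x)$ in a compact subset of $(0,1)$. Then, uniformly,
$$\tfrac14-o(1)\le\frac{G(x,L)}{\log_2x}\le\tfrac34+o(1).$$
If also $|f-f_0|\le x^{-1/2}$ for a fixed balanced $f_0$, the ratio tends to $1/2$.

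*Proof.* By Chebyshev's inequality, $\mathsf P(T<L)=O(1/x)$. So (3) gives $G=\mathbb E[V_L]+O(1)$.

Fix a small $\eta>0$ and let $J$ be the depth with load $y\in[x^\eta,2x^\eta)$. Number its nodes $i=0,\dots,2^J-1$ from left to right, and let $T_i$ be the durations of their subtrees. With high probability all these nodes collide. On that event, node $i$ is visited in slot
$$t_i=\sum_{j<i}(T_j+1)+O(J),$$
where the $O(J)$ term is deterministic. We use this formula to define $t_i$ on every outcome.

By Lemma 1, $t_i$ has mean $c(x)iy+O(J)$ and variance $O(x)$. With high probability, the traversal at time $L$ is therefore in the window
$$\mathcal W=\{i:|iy-fx|\le\sqrt x\log x\}.$$

We claim that $\sup_t\mathsf P(t_i=t)=O(x^{-1/2})$ for $i\in\mathcal W$. Condition on the user counts at the depth with load in $[1,2)$. Except with exponentially small probability, at least $\kappa x$ nodes at this depth lie to the left of $i$ and hold exactly two users. Their subtrees have independent durations, each equal to one plus twice a geometric variable of parameter $1/2$. The sum of these durations has atoms of size $O(x^{-1/2})$, which proves the claim.

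At most $J$ slots separate consecutive subtrees. By the claim, slot $L$ falls in such a gap within the window with probability $O(J|\mathcal W|/\sqrt x)=o(1)$. So with high probability it lies in the subtree of some node $I\in\mathcal W$. Since $T_i$ is independent of $t_i$,
$$\mathsf P(I=i)=O(y/\sqrt x)\qquad(i\in\mathcal W). \tag{9}$$

Let $z(I)$ be the number of zeros among the $J$ binary digits of $I$. Exactly $z(I)$ fresh nodes of depth at most $J$ are pending, each of value $1-o(1)$. By Lemmas 2 and 3, the head and the deeper nodes contribute $O(\eta\log x+1)$ in expectation. The exceptional events contribute $o(\log x)$. It remains to estimate $z(I)$.

Let $K=\lceil\log_2|\mathcal W|\rceil=(\frac12-\eta+o(1))\log_2x$, and fix $\delta>0$. By Hoeffding's inequality, at most $4\cdot2^Ke^{-2\delta^2K}$ indices in $\mathcal W$ have a number of zeros in their last $K$ digits that differs from $K/2$ by more than $\delta K$. By (9), their total probability is $O(e^{-2\delta^2K}\log x)=o(1)$.

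The last $K$ digits thus contain $(\frac12+o(1))K$ zeros with high probability. There are $J-K=(\frac12+o(1))\log_2x$ other digits. Letting $\eta\to0$ proves the first assertion.

Under the additional hypothesis, the first $J-K$ digits form an integer within $O(1)$ of $f_02^{J-K}$. In a balanced number, a run of equal digits ending at position $k$ has length $o(k)$. Carries therefore change only $o(J-K)$ digits, and asymptotically half of these digits are zeros as well. ∎

**Proposition 3.** For every $\lambda>1/2$ there is $\varepsilon\in(0,1/(3\lambda)]$ with the following properties.

(a) As $L\to\infty$, uniformly over $U\ge L/\varepsilon$ and with $x=U\gamma_L$,
$$\Delta(U,L)=c(x)U+(1+o(1))\frac{c(x)U\,G(x,L)}L+\bar X_L+o(L), \tag{10}$$
and $G(x,L)=\Theta(\log L)$.

(b) We have $\displaystyle\liminf_{U\to\infty}\ \inf_{\varepsilon U<L\le\infty}\Delta(U,L)/U>c_-$.

*Proof.* Choose $\lambda'\in(1/2,\lambda)$, and then $\varepsilon$ so small that $U\gamma_\ell\ge\lambda'\ell$ for $\ell\le\varepsilon U$. Put $M=\min(L,\lfloor\varepsilon U\rfloor)$.

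Let $\ell\le M$. After a CRI of length at least $\ell$, the bound $T\ge2n-1$ and Chernoff's inequality give $\mathsf P(T\le\ell)\le e^{-\kappa\ell}$ for large $U$. From any length below $M$, the lengths therefore increase until they reach $M$ with probability at least $\prod_{\ell\ge1}(1-e^{-\kappa\ell})>0$. An excursion below $M$ thus lasts $O(M)$ CRIs on average, and one starts with probability $e^{-\Omega(M)}$. In stationarity,
$$\mathsf P(\ell_k<M)=e^{-\Omega(M)}. \tag{11}$$

(a) Here $M=L$. Take $j$ with $2^j\in[2\lambda L,4\lambda L)$. Whatever the past, with probability at least $\rho2^{-j}/2\ge1/(8UL)$ the reference user contends and is alone in the leftmost node of depth $j$. It is then delivered within $j+1\le L$ slots. Hence $\mathbb E[A_k^2]=O(U^2L^4)$.

By (11) and the Cauchy–Schwarz inequality, we may set $\ell_{k-1}=\ell_k=L$ in (5) at a cost of $Ue^{-\Omega(L)}$. Let $\bar N_t$ be the mean of $N_t$ with $\mathrm{Bin}(U,\gamma_L)$ contenders. Eliminating $\mathbb E[A_k]$ from (5) gives
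$$\Delta=\frac{UL}{\bar N_L}+\bar X_L+\frac L2-\frac1{\bar N_L}\int_0^L\bar N_t\,dt+O(Ue^{-\kappa L}). \tag{12}$$
By Lemma 1(d), the third and fourth terms sum to $o(L)$.

We next pass to Poisson load. The total variation distance between $\mathrm{Bin}(U,\gamma_L)$ and $\mathrm{Poisson}(x)$ is at most $\gamma_L$ [11]. Both laws give probability $1-e^{-\Omega(x^{1/3})}$ to $|n-x|\le x^{2/3}$. On this range, Lemma 1(d) gives $\mathbb E[N_L\mid n]=L/c(x)+o(L)$ uniformly. Therefore
$$c(x)\bar N_L=L-G(x,L)+o(L^2/U)+o(1).$$
Lemma 4 applies because $\lambda'\le x/L\le\lambda$. Substitution in (12) proves (a).

(b) Fix $K$ and consider $K+1$ consecutive stationary CRIs. By (1), (11) and Lemma 1(d), there is $\kappa\in(0,1)$, independent of $K$ and $L$, such that with high probability each of them satisfies
$$N^k\ge\kappa U,\qquad\bar X_{\ell_{k-1}}\ge\kappa U,\qquad c_-N^k_t\le t+o(U)\quad(t\le\ell_k).$$
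Put $B_k(t)=A_k(t)-(c_-+\kappa)U$, which is always at least $-4U$. On this event, (4) gives
$$B_k(t)\ge(1-N^k_t/U)B_k(0)-o(U).$$
Throughout the last of these CRIs we thus have $B_k(t)\ge-4(1-\kappa)^KU-o(U)$.

The exceptional event accounts for a vanishing fraction of time, because $\mathbb E[\ell_k^2]=O(U^2)$ and $\mathbb E[\ell_k]=\Omega(U)$. Apply (5), let $U\to\infty$, and then let $K\to\infty$. ∎

## V. Results and Discussion

### A. The optimal deadline

Let $\lambda_1<\lambda_2$ be the roots of $\lambda e^{-\lambda}=1/c_-$. The roots of $\lambda e^{-\lambda}=(\ln2)/2$ are exactly $\ln2$ and $\ln4$. By Lemma 1(a), $\lambda_1$ and $\lambda_2$ lie within $10^{-5}$ of these numbers.

Let $\Delta^*(U)=\inf_{1\le L\le\infty}\Delta(U,L)$, let $L^*(U)$ denote any minimizer, and put
$$R_U=\sqrt{\tfrac12c_-U\log_2U}\approx1.44\sqrt{U\ln U}.$$

**Theorem 1.** Fix $\lambda$ and let $U\to\infty$. In each case below a minimizer exists for all large $U$.

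(a) If $\lambda_1<\lambda<\lambda_2$, then $L^*(U)$ is bounded. If $4/3\le\lambda<\lambda_2$, then $L^*(U)=1$ for all large $U$, and $\Delta^*(U)/U\to e^\lambda/\lambda$.

(b) If $\lambda>\lambda_2$, then
$$L^*(U)=\Theta\big(\sqrt{U\log U}\big),\qquad\Delta^*(U)=c_-U+\Theta\big(\sqrt{U\log U}\big).$$

(c) Suppose $\lambda>\lambda_2$ and $1/(\lambda c_-)$ is balanced, which holds for almost every $\lambda$. Then
$$\frac1{\sqrt2}-o(1)\le\frac{L^*(U)}{R_U}\le\sqrt2+o(1),\qquad1-o(1)\le\frac{\Delta^*(U)-c_-U}{R_U}\le\frac3{2\sqrt2}+o(1).$$

*Proof.* By (1) and Proposition 3(a), there is $L_0$ such that, for $L_0\le L\le\varepsilon U$,
$$\Delta(U,L)=c(U\gamma_L)\,U+\Theta\Big(\frac{U\log L}L+L\Big). \tag{13}$$
Proposition 3(b) covers $L>\varepsilon U$, and Proposition 1 covers the finitely many $L<L_0$.

(a) We have $\Delta(U,1)/U\to e^\lambda/\lambda<c_-$, so every $L\ge L_0$ is eventually worse than $L=1$. If $\lambda\ge4/3$, Proposition 2 also excludes $2\le L<L_0$.

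(b) Now $e^\lambda/\lambda>c_-$. Together with Propositions 2 and 3(b), this shows that $\Delta(U,L)\ge(c_-+\kappa)U$ outside the range of (13).

Let $x_*$ minimize $c$. Choose an integer $k$ with $x_*2^k/\lambda\in[R_U/\sqrt2,\sqrt2R_U]$, and choose $\hat L$ with $|U\gamma_{\hat L}-x_*2^k|\le\lambda$. Then $\hat L\sim x_*2^k/\lambda$ and $c(U\gamma_{\hat L})=c_-+O(1/\hat L)$. By (13), $\Delta(U,\hat L)=c_-U+O(R_U)$.

The quantity $U(\log L)/L+L$ is always $\Omega(R_U)$, and it is $O(R_U)$ only if $L=\Theta(R_U)$. This proves (b).

(c) For both $L=L^*$ and $L=\hat L$, the argument for (b) gives $c(x)=c_-+O(R_U/U)$ and $x/L=\lambda+O(R_U/U)$, where $x=U\gamma_L$. Since $R_U/U=o(x^{-1/2})$, Lemma 4 applies with $f_0=1/(\lambda c_-)$ and yields $G\sim\frac14\log_2U$. By (1) and (10),
$$\Delta(U,L)-c(x)U=(1+o(1))\Big(\frac{R_U^2}{2L}+\frac L2\Big).$$
At $\hat L$ the right side is at most $(3/(2\sqrt2)+o(1))R_U$, and $(c(x)-c_-)U=o(R_U)$. At $L^*$ we have $c(x)\ge c_-$. Both assertions follow by comparing the two. ∎

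**Remark 1.** The square-root scale balances two costs. Each truncation abandons $\Theta(\log L)$ slots already spent on splitting, which adds $\Theta(U(\log L)/L)$ to the AoI. Waiting for the next CRI adds about $L/2$. To first order no tuning is needed: by (13), any deadline with $L\to\infty$ and $L=o(U)$ has $\limsup\Delta/U\le c_+$ for every $\lambda>1/2$.

### B. Termination driven by the feedback

Let $\Lambda(\lambda)$ be the infimum of $\lim_{U\to\infty}\Delta/U$ over all finite-state rules, and put $\theta=\log_43\approx0.792$. For $\lambda>\lambda_2$, the gain over the best deadline is $c_--\Lambda(\lambda)$.

**Theorem 2.** There are absolute constants $C,\kappa>0$ such that, for all sufficiently large $\lambda$,
$$c_--C\lambda^{-\theta}\le\Lambda(\lambda)\le c(\lambda)-\kappa\lambda^{-\theta}.$$
In particular, $c_--\Lambda(\lambda)=\Theta(\lambda^{-\theta})$ along $\lambda=2^kx_*$, where $x_*$ minimizes $c$.

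*Proof.* By Proposition 1 we may work with $1/S$ in the Poisson model. Consider a CRI of load $x\ge2$, and let $J$ be the depth with load in $[1,2)$. Call its nodes *cells* and number them $i=0,\dots,2^J-1$. Let $z(i)$ count the zeros among the $J$ digits of $i$, and put $w=3^{J/2}=\Theta(x^\theta)$. Since $\sum_{i<2^k}3^{-z(i)}=4^k/w^2$,
$$\frac{M^2}{4w^2}\le\sum_{i<M}3^{-z(i)}\le\frac{4M^2}{w^2}\qquad(1\le M\le2^J). \tag{14}$$

Two users make at least $k$ joint left moves before separating with probability $3^{-k}$. Let $K_i$ be the largest number of such moves below depth $J$ among pairs of users in cell $i$, with $K_i=0$ if there is no pair. A union bound gives $\mathsf P(K_i\ge k)\le2\cdot3^{-k}$.

*Lower bound.* Let $1\le\tau\le T$ be a stopping time. The *current cell* is the cell containing the left endpoint of the next node to be visited, or the last cell if nothing is pending. Let $M-1$ be its index at time $\tau$.

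A slot advances the current cell only if the visited node does not collide. A node of load $Y\ge1$ avoids collision with conditional probability at most $r(Y)/q(1)$, and then advances it by at most $Y$. A smaller node advances it by at most one. Hence $\mathbb E[M]\le C\,\mathbb E[\tau]$.

Suppose first that no node deeper than $J$ is pending at time $\tau$. Since $h(1)>1/2$, Lemma 2 gives $V_\tau\ge1$ unless at most one node is pending. In the latter case $V_\tau\ge0$ and the left half of the tree is finished, so $M\ge2^{J-1}\ge w/2$. Either way, $1-V_\tau\le2M/w$.

Otherwise the traversal is inside the current cell $i$, which has collided. There are $z(i)$ fresh nodes of depth at most $J$. Their total value is at least $z(i)-1$, because $\sum_{j\ge0}(1-h(2^j))<1$. There are at most $K_i$ deeper fresh nodes, so $V_\tau\ge z(i)-1-K_i$. In all cases,
$$1-V_\tau\le\frac{2M}w+\sum_i\mathbf 1\{i\text{ becomes current by time }\tau\}\,\Big(2+K_i-z(i)-\frac iw\Big)^+ .$$

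When cell $i$ first becomes current, it lies within an unvisited node of load at least $1$. Its contents are then conditioned on an event of probability at least $q(1)$. The positive part above thus has conditional mean at most $C\,3^{-z(i)-i/w}$.

By (14), $\sum_{i<M}3^{-z(i)-i/w}$ is at most $4M^2/w^2$. Summing (14) over dyadic blocks shows that it is also $O(1)$. It is therefore at most $CM/w$, and (3) gives
$$c(x)\,\mathbb E[N_\tau]-\mathbb E[\tau]\le\mathbb E[1-V_\tau]\le Cx^{-\theta}\,\mathbb E[\tau].$$
Every CRI has load $x\ge\lambda$. Hence every rule satisfies $c_-S\le1+C\lambda^{-\theta}$, which proves the lower bound.

*Upper bound.* Use the following rule. After a one-slot CRI, run a *search* CRI, which ends as soon as $V_t\le-1$ or $t=T$. After any longer CRI, terminate after one slot. Every search then has load $x=\lambda$.

Call cell $i$ *lucky* if it holds exactly two users and $K_i\ge z(i)+7$. These events are independent, and they have probability at least $\kappa3^{-z(i)}$.

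Just after the second success in a lucky cell there is no head. The fresh nodes are $z(i)$ nodes of value at most $1$, and $K_i$ deeper nodes whose loads sum to less than $2$. Since $h(y)\le3y-1$, at that time
$$V_t\le z(i)-K_i+6\le-1.$$
The search thus stops no later than in the first lucky cell.

Let $M'$ be one plus the index of that cell, with $M'=2^J$ if there is none. By (14), the first $M$ cells include no lucky one with probability at most $e^{-\kappa M^2/w^2}$. Hence $\mathbb E[M']=O(w)$, and a lucky cell exists with high probability as $\lambda\to\infty$.

The search lasts at most $J+\sum_{i<M'}(T_i+1)$ slots, where $T_i$ is the duration of the subtree of cell $i$. Wald's identity gives $\mathbb E[\tau]=O(w)$. By (3),
$$c(\lambda)\,\mathbb E[N_\tau]-\mathbb E[\tau]=h(\lambda)-\mathbb E[V_\tau]\ge2-o(1).$$
Capping $\tau$ at a large constant, depending on $\lambda$, makes the rule finite-state and keeps the left side at least $3/2$.

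Consider the cycle formed by a search and the one-slot CRI that may follow it. Its mean length $\bar Y$ and mean number of deliveries $\bar N$ satisfy $c(\lambda)\bar N-\bar Y\ge1/2$ and $\bar N\le\bar Y=O(w)$. Therefore $1/S=\bar Y/\bar N\le c(\lambda)-\kappa\lambda^{-\theta}$. ∎

**Remark 2.** At moderate loads, a periodic schedule already beats every fixed deadline. Repeat the deadlines $(1,L,L)$ and let $L\to\infty$ in the Poisson model. A period then delivers at least $\lambda(1+\mu(\lambda))$ packets on average. By Lemma 1, its mean length is at most $1+c_+\lambda(1+\mu(\lambda))-2h(\lambda)$. Thus
$$\Lambda(\lambda)\le c_+-\frac{2h(\lambda)-1}{\lambda(1+\mu(\lambda))}.$$
This is below $c_-$ for all $\lambda\in[4/3,100]$, and below $2.82$ at $\lambda=2$.

## VI. Conclusions

For large populations at a fixed aggregate rate, the age-optimal deadline of CTM-ET is not monotone in the traffic. It equals one slot just below $\lambda_2\approx\ln4$ and has order $\sqrt{U\log U}$ above it, where the minimum normalized AoI stays at $c_-\approx2/\ln2$. Finite-state rules can improve on this value by stopping when the pending nodes are mostly empty, but their gain is $O(\lambda^{-\log_43})$, and this order is attained along a geometric sequence of loads.

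These results are asymptotic in $U$. They do not locate the jump for a given finite population, and they leave the exact optimal deadline for $\lambda<4/3$ open.
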